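# Covering Numbers of Multi-class SVMs by One-Pass Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guermeur, Maumy and Sur select the hyperparameters of a multi-class support vector machine (M-SVM) by means of a bound on its covering numbers. Their derivation relies on the Maurey–Carl inequality for the entropy numbers of operators. We give a short proof of this bound from first principles. A single pass of rounding over the sample turns the weight vector into an integer vector of no larger norm, which determines the outputs of the machine to the required precision. It then suffices to count integer points in a ball. The universal constant, unspecified in the original statement, can be taken equal to 7.

**Keywords:** Multi-class SVMs, covering numbers, rounding, Maurey–Carl inequality.

## 1 Introduction

Guaranteed risks for large margin classifiers are often expressed through covering numbers in the supremum norm. For kernel machines, these numbers must be bounded independently of the dimension of the feature space. The main result of [Guermeur *et al.*, 2005], Theorem 2 of that paper, is such a bound for M-SVMs. Four propositions reduce it to the Maurey–Carl inequality [Carl and Stephani, 1990, Lemma 6.4.1], which contains the difficulty. Estimates of this type can be obtained by operator-theoretic methods [Carl and Pajor, 1988, Williamson *et al.*, 2000], or by combining the Gaussian proof of the dual Sudakov inequality [Ledoux and Talagrand, 1991] with the correlation inequality of [Šidák, 1967].

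The closest earlier work uses learning algorithms instead. In [Zhang, 2002], covers are derived from the mistake bound of the perceptron. The resulting estimate has a logarithmic factor which keeps it from implying the bound considered here for all values of the parameters. In [Dadush *et al.*, 2022], covers are built by mirror descent, for problems of matrix discrepancy. Specializing that construction to the Euclidean case is the shortest earlier route to the bound that we know of. One repeatedly corrects the worst output, applies a convergence bound with a suitable step size and number of steps, and counts the iterates after observing that the order of the corrections is irrelevant.

Both constructions seek a vector that approximates all the outputs at once. Our simplification is that no such vector is needed: it is enough to give the weight vectors codes such that equal codes imply close outputs. An explicit recursion which visits each output once does this. It involves no search for a bad output, no stopping rule and no convergence statement. Section 2 introduces the capacity measure. Section 3 contains the whole proof and uses no outside result. Section 4 draws two more estimates from the same argument, one of them being the Maurey–Carl inequality itself.

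## 2 Capacity measure of large margin classifiers

We work in the setting of [Guermeur *et al.*, 2005]. There are $Q\geq 3$ categories, and $\Phi$ maps the description space $\mathcal X$ into a real Hilbert space $E$ of arbitrary dimension. The space $E^Q$ has the dot product $\langle \mathbf w,\mathbf w'\rangle=\sum_{k=1}^Q\langle w_k,w'_k\rangle$. The numbers $\Lambda_{\Phi(\mathcal X)}$, $\Lambda_w$ and $\beta$ are positive, and $\|\Phi(x)\|\leq\Lambda_{\Phi(\mathcal X)}$ for all $x\in\mathcal X$.

**Definition 1 (Functions computed by an M-SVM).** The class $\mathcal H$ consists of the functions $h=(h_k)_{1\leq k\leq Q}$ given by

$$h_k(x)=\langle w_k,\Phi(x)\rangle+b_k,\qquad \|\mathbf w\|\leq\Lambda_w,\quad b\in[-\beta,\beta]^Q.$$

**Definition 2 (Margin operators).** For $h\in\mathcal H$, put

$$\Delta h_k(x)=\tfrac12\Big(h_k(x)-\max_{l\neq k}h_l(x)\Big).$$

For $\gamma>0$, the function $\Delta_\gamma h$ is obtained by clipping each $\Delta h_k$ to $[-\gamma,\gamma]$. We write $\Delta_\gamma\mathcal H=\{\Delta_\gamma h:h\in\mathcal H\}$.

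**Definition 3 (Nets and covering numbers).** An $\epsilon$-net of a pseudo-metric space is a subset of that space such that every point is within distance $\epsilon$ of one of its elements. For a finite sample $s$ and functions $g,g'$ from $\mathcal X$ into $\mathbb R^Q$, let

$$d_s(g,g')=\max_{x\in s}\|g(x)-g'(x)\|_\infty.$$

For a class $\mathcal G$ of such functions, $\mathcal N_{\infty,\infty}(\epsilon,\mathcal G,m)$ is the supremum over $s\in\mathcal X^m$ of the smallest cardinality of an $\epsilon$-net of $(\mathcal G,d_s)$.

As in the original paper, the centers of the balls must thus belong to the class being covered. The quantity to be bounded is $\mathcal N_{\infty,\infty}(\gamma/4,\Delta_\gamma\mathcal H,2m)$. It governs the confidence interval of the guaranteed risk of [Guermeur, 2004] for a training set of size $m$.

## 3 Direct bound on the covering numbers of M-SVMs

We first construct the code.

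**Lemma 1.** *Let $v_1,\dots,v_N$ be vectors of norm at most 1 in a real Hilbert space $H$. There is a map $z:H\to\mathbb Z^N$ such that, for all $u,u'\in H$:*

*(i) $\|z(u)\|_2\leq\|u\|$;*

*(ii) if $z(u)=z(u')$, then $|\langle u-u',v_j\rangle|<2$ for all $j$.*

*Proof.* Start from $r_0=u$ and, for $j=1,\dots,N$, set

$$t_j=\langle r_{j-1},v_j\rangle,\qquad z_j=t_j\text{ rounded toward zero},\qquad r_j=r_{j-1}-z_jv_j. \tag{1}$$

Let $z(u)=(z_1,\dots,z_N)$. Rounding toward zero gives $z_jt_j\geq z_j^2$, so

$$\|r_j\|^2=\|r_{j-1}\|^2-2z_jt_j+z_j^2\|v_j\|^2\leq\|r_{j-1}\|^2-z_j^2.$$

Summing over $j$ proves (i).

If $u$ and $u'$ have the same code, the same vectors are subtracted from both, so $r_{j-1}-r'_{j-1}=u-u'$ for every $j$. Hence $\langle u-u',v_j\rangle=t_j-t'_j$. Both $t_j$ and $t'_j$ are at distance less than 1 from $z_j$, which proves (ii). ∎

Recursion (1) is a single sweep of the method of [Kaczmarz, 1937] with integer steps. It also resembles the rounding of [Babai, 1986], without orthogonalization. The decrease of a squared distance is the usual argument for perceptron-type algorithms. The idea of describing a function by the corrections made to an online learner in one pass appears in [Ben-David *et al.*, 2009]. We do not know of an earlier statement of Lemma 1 itself.

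Next we count the codes, by the classical device of exponential weights (see for instance [Mazo and Odlyzko, 1990]).

**Lemma 2.** *For $R>0$, the number $Z(N,R)$ of vectors $z\in\mathbb Z^N$ with $\|z\|_2\leq R$ is at most $e^{R\sqrt{8N}}$.*

*Proof.* These vectors have integer entries, so $\|z\|_1\leq\|z\|_2^2\leq R^2$. Therefore, for every $\lambda>0$,

$$Z(N,R)\leq\sum_{z\in\mathbb Z^N}e^{\lambda(R^2-\|z\|_1)}=e^{\lambda R^2}\Big(1+\frac{2}{e^\lambda-1}\Big)^N\leq\exp\Big(\lambda R^2+\frac{2N}{e^\lambda-1}\Big). \tag{2}$$

Use $e^\lambda-1\geq\lambda$ and take $\lambda=\sqrt{2N}/R$. ∎

It remains to put the biases on a grid and apply $\Delta_\gamma$. These two steps follow the ideas of Propositions 1 and 2 in [Guermeur *et al.*, 2005], and are carried out in full below.

**Theorem 1 (Theorem 2 in [Guermeur *et al.*, 2005], with an explicit constant).** *Let $c=7$. For every $m\geq1$ and every $\gamma\in(0,1]$,*

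$$\mathcal N_{\infty,\infty}(\gamma/4,\Delta_\gamma\mathcal H,2m)\leq\left(2\left\lceil\frac{4\beta}{\gamma}\right\rceil+1\right)^Q\cdot 2^{\frac{8c\Lambda_w\Lambda_{\Phi(\mathcal X)}}{\gamma}\sqrt{\frac{2Qm}{\ln 2}}-1}. \tag{3}$$

*Proof.* Fix $s=(x_1,\dots,x_{2m})$ and set

$$N=2Qm,\qquad R=\frac{16\Lambda_w\Lambda_{\Phi(\mathcal X)}}{\gamma},\qquad M=2\left\lceil\frac{4\beta}{\gamma}\right\rceil.$$

*Weights.* Let $v_{ik}\in E^Q$ have $k$th component $\Phi(x_i)/\Lambda_{\Phi(\mathcal X)}$ and all other components zero. Apply Lemma 1 to these $N$ vectors, and give each $\mathbf w$ with $\|\mathbf w\|\leq\Lambda_w$ the code $z(16\Lambda_{\Phi(\mathcal X)}\mathbf w/\gamma)$. Form a set $W$ by keeping one such $\mathbf w$ for each code that occurs. By (i), $\#W\leq Z(N,R)$. By (ii), if $\mathbf w'\in W$ has the same code as $\mathbf w$, then

$$|\langle w_k-w'_k,\Phi(x_i)\rangle|<\gamma/8\qquad\text{for all } i,k.$$

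*Biases.* Cut $[-\beta,\beta]$ into $M$ equal intervals and let $G$ be the set of their midpoints. Each $b_k$ is within $\beta/M\leq\gamma/8$ of a point of $G$. The functions with parameters in $W\times G^Q$ therefore form a $\gamma/4$-net of $(\mathcal H,d_s)$. Taking a maximum and clipping are both 1-Lipschitz for the supremum norm, so $d_s(\Delta_\gamma h,\Delta_\gamma h')\leq d_s(h,h')$. The image of this net under $\Delta_\gamma$ is thus a $\gamma/4$-net of $(\Delta_\gamma\mathcal H,d_s)$.

*Cardinality.* Subtracting the same number from all the biases leaves $\Delta h$ unchanged. As $G$ is equally spaced, we need only keep those $b\in G^Q$ which have a coordinate equal to $\min G$. There are $M^Q-(M-1)^Q$ of them. This is at most $\frac12(M+1)^Q$, since $2M^Q\leq(M+1)^Q+(M-1)^Q$ by convexity. As $s$ was arbitrary,

$$\mathcal N_{\infty,\infty}(\gamma/4,\Delta_\gamma\mathcal H,2m)\leq\tfrac12(M+1)^Q\,Z(N,R). \tag{4}$$

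Finally, Lemma 2 gives

$$\log_2Z(N,R)\leq\frac{R\sqrt{8N}}{\ln2}=\sqrt{\frac{32}{\ln 2}}\cdot\frac{8\Lambda_w\Lambda_{\Phi(\mathcal X)}}{\gamma}\sqrt{\frac{2Qm}{\ln2}},$$

and $32/\ln2<49$. ∎

**Remark (Machines without biases).** For $\beta=0$, the right-hand side of (3) has the form $2^{A-1}$, with $A$ proportional to $\Lambda_w$. It is below 1 for small $\Lambda_w$, whatever the value of $c$, and then cannot bound a covering number. This is the only exception. When $\beta=0$, the whole radius $\gamma/4$ is available for the weights, so 16 can be replaced by 8 in the proof, which gives a net of cardinality at most $2^{A/2}$. If $A<2$, this net has one element. If $A\geq2$, then $A/2\leq A-1$. The covering number is therefore at most $\max(1,2^{A-1})$.

## 4 Further bounds from the same code

Other choices of $\lambda$ in (2) give two more estimates. Neither is needed for Theorem 1.

**Proposition 1.** *Under the hypotheses of Theorem 1, with $R=16\Lambda_w\Lambda_{\Phi(\mathcal X)}/\gamma$,*

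$$\mathcal N_{\infty,\infty}(\gamma/4,\Delta_\gamma\mathcal H,2m)\leq\frac12\left(2\left\lceil\frac{4\beta}{\gamma}\right\rceil+1\right)^Q\left(e\Big(1+\frac{4Qm}{R^2}\Big)\right)^{R^2}.$$

*Proof.* Take $e^\lambda=1+2N/R^2$ in (2) and substitute in (4). ∎

The logarithm of this bound grows like $\ln m$, against $\sqrt m$ for (3). Logarithmic dependence on the sample size is known from [Zhang, 2002]. For multi-class risk bounds based on covering numbers in the supremum norm, see [Lei *et al.*, 2019].

In [Guermeur *et al.*, 2005], the letter $c$ denotes the unspecified universal constant of the Maurey–Carl inequality. The value 7 is valid there too. For an operator $S$, let $\epsilon_p(S)$ be the infimum of the $\epsilon$ such that the image of the closed unit ball has an $\epsilon$-net with at most $p$ elements.

**Proposition 2 (Maurey–Carl inequality).** *Let $S$ be a bounded linear operator from a real Hilbert space into $\ell_\infty^N$. For $1\leq n\leq N$,*

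$$\epsilon_{2^{n-1}}(S)\leq7\|S\|\left(\frac1n\log_2\Big(1+\frac Nn\Big)\right)^{1/2}.$$

*Proof.* We may assume $\|S\|=1$, so that $Su=(\langle u,v_j\rangle)_{1\leq j\leq N}$ with $\|v_j\|\leq1$. Let $L=\log_2(1+N/n)\geq1$ and $R=\frac27\sqrt{n/L}$. Give each $u$ in the unit ball the code $z(Ru)$ and keep one $u$ per code. By Lemma 1, the images of these vectors form a net of radius $2/R=7\sqrt{L/n}$ with at most $Z(N,R)$ elements.

If $n\leq12$, then $R<1$ and $Z(N,R)=1$. Otherwise, take $e^\lambda=1+8N/n$ in (2). Since $e^\lambda\leq2^{3+L}\leq2^{4L}$,

$$\log_2Z(N,R)\leq4LR^2+\frac{n}{4\ln2}=\Big(\frac{16}{49}+\frac1{4\ln2}\Big)n\leq0.7\,n\leq n-1.\qquad∎$$

## 5 Conclusions and open questions

The bound of Guermeur, Maumy and Sur follows from one rounding recursion and one geometric series, for any kernel and with centers inside the class. The recursion loses at most a factor 2 in the radius. It uses at most $Z(N,R)$ codes on the ball of radius $R$. When the $v_j$ are orthonormal, any map with property (ii) needs at least $Z(N,R/2)$ codes there, because it must separate the points $2\sum_ja_jv_j$ with $a\in\mathbb Z^N$ and $\|a\|_2\leq R/2$.

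We have not optimized $c$, and we do not claim that 7 is its least possible value. Whether Proposition 1, used in place of (3), leads to a better choice of the soft margin parameter remains to be tested experimentally.
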